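\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Data Collection with One Short Packet per Agent: Overhearing Reduces the Loss to $\frac12\ln t$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network in which $N$ agents deliver independent messages to a sink under a fixed schedule. Each agent may send $t$ symbols, and all but a fraction $1/t$ of the agents must send them as one packet. The sink and the other agents hear each symbol through independent copies of one discrete memoryless channel with capacity $C$ and positive dispersion. The sink never transmits. For block error probability $p\le1/t$, $N\ge t^{14}$ and $\ln(N/p)=t^{o(1)}$, we prove that the largest message size is $tC-(\frac12+o(1))\ln t$ nats per agent. Without overhearing, the loss has order $\sqrt{t\ln(N/p)}$. The scheme uses a number of links per agent that is polynomial in $t$. On the binary erasure channel with erasure probability $\epsilon$, the same expansion holds for $p=1/N$ uniformly over $N\ge t^{26}$, and arbitrary fixed interactive schedules with $t$ symbols per agent still lose at least $\frac{1-\epsilon}{2}\ln t-O(1)$ nats.
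\end{abstract}

\section{Introduction}
Suppose that each of $N$ agents holds a short message and has enough energy to send $t$ channel symbols. A sink must recover all the messages with error probability at most $p$. Agents can overhear one another, but their links are exactly as noisy as the links to the sink. The schedule is fixed in advance, and the sink gives no feedback. We ask how long the messages can be.

The simplest scheme has every agent encode its own message and ignore the others. On a channel with capacity $C$ and dispersion $V$, it carries about
\begin{equation}\label{naive}
tC-\sqrt{2Vt\ln(N/p)}
\end{equation}
nats per agent \cite{PPV,PV,AW}. A single encoder holding all the messages would carry almost exactly $tC$ per agent when $N$ is large. In this paper we show that, when almost every agent sends a single packet, the optimum with overhearing is
\begin{equation}\label{main}
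tC-\left(\tfrac12+o(1)\right)\ln t .
\end{equation}
This holds for every discrete memoryless channel (DMC) with $V>0$, provided that $p\le1/t$, $N\ge t^{14}$ and $\ln(N/p)=t^{o(1)}$. Thus cooperation removes the square-root term, but a logarithmic loss remains, and its coefficient does not depend on the channel.

Our starting point is the work of Yang, Kar and Grover \cite{YKG,YKG2}, who asked how much energy a sparse inter-agent network can save when messages are too short for ordinary block coding. For one-bit messages and erasure links, their graph code uses $O(N\log\log N)$ broadcasts and $O(N\log N)$ links. Gallager \cite{Gal} had obtained this number of broadcasts on a complete graph with binary symmetric links, where Goyal, Kindler and Saks \cite{GKS} proved it optimal. For a complete graph with erasures, Grossman, Haeupler and Mohanty \cite{GHM} gave a protocol with $O(\log^*N)$ symbols per agent. These results concern orders of growth in $N$. They do not say how close distributed encoding can come to the Shannon limit.

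On the coding side, it is known that feedback with variable packet lengths removes the dispersion term of a point-to-point link \cite{PPVf}. Neither resource is available here. Kosut, Effros and Langberg \cite{KEL} showed that a few bits from a facilitator who sees both messages improve the achievable second-order sum rate of a multiple-access channel. Kourtellaris, Psomas and Krikidis \cite{KPK} studied time division with short packets and a relay that forwards them in batches. Our converse compares two listeners whose observations are conditionally independent and identically distributed. That comparison also underlies the relay-channel converses of Zhang \cite{Zhang} and of Wu, Barnes and \"Ozg\"ur \cite{WBO}. To our knowledge, neither direction of \eqref{main} was known. The contributions are as follows:
\begin{itemize}
\item we prove that one-packet schemes with $p\le1/t$ lose at least $\frac12\ln t-O(1)$ nats per agent, on every graph and every DMC with $V>0$;
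\item we construct a \emph{chain code} that matches the leading term of this bound in the range stated above, with degrees polynomial in $t$;
\item for erasure links, we extend the construction to arbitrarily large $N$ at fixed large $t$, and we show that the loss remains $\Theta(\log t)$ under arbitrary fixed schedules with $t$ symbols per agent.
\end{itemize}

\section{System Model and Problem Formulations}
The agents are $v_1,\dots,v_N$ and the sink is $v_0$. Agent $v_u$ holds a message $x_u$. The vector $\bx$ of messages is uniform on $[M]^N$, where $[M]=\{1,\dots,M\}$. A symbol sent by an agent is heard by the sink and by the agent's out-neighbors in a directed graph $\mathcal G$. Every reception is an independent use of a DMC $W$ with input alphabet $\cA$. Without loss of generality, the rows of $W$ are distinct and every output is reachable.

We write $W_b$ for the output law of a letter or word $b$. Let $Q$ be the capacity-achieving output law, and let $\imath(a;z)=\ln(W(z|a)/Q(z))$, extended to words by summation. Under $W_a$, this variable is bounded and has mean at most $C$. Its mean equals $C$ if $a$ lies in the support of a capacity-achieving input law \cite{GalBook}. Denote its variance by $V_a$. We assume throughout that
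\[
V=\min_{P:\,I(P,W)=C}\ \sum_aP(a)V_a>0 .
\]
Examples are the binary symmetric channel with crossover probability in $(0,\frac12)$ and the binary erasure channel (BEC) with erasure probability $\epsilon\in(0,1)$. Information is measured in nats. All constants depend only on $W$, and $t$ is always assumed to exceed a sufficiently large constant.

\subsection{Data Gathering with Short Packets}
As in \cite{Gal,YKG}, schemes are oblivious: the number of time slots and the speaker in each slot are fixed in advance. The symbol sent may depend on the speaker's message and on everything it has received. Each agent has at most $t$ slots. At the end, the sink outputs $\hat\bx$, and we require $\Pr(\hat\bx\ne\bx)\le p$. Randomized encoding does not help, since the random choices can be fixed by averaging.

In a \emph{packet scheme}, every agent sends in consecutive slots, apart from at most $N/t$ exceptional agents. Some exceptions are needed, since otherwise nobody could help the last speaker. Let $M^*(N,t,p)$ be the largest $M$ attained by a packet scheme on any graph. Let $M^*_{\rm int}(N,t,p)$ be the corresponding maximum over all oblivious schemes. We call $tC-\ln M$ the \emph{loss}.

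\subsection{Lower Bounds on the Loss}
\begin{theorem}[Lower Bounds]\label{lower}
For all $N\ge1$ and $p\le1/t$,
\begin{equation}\label{lb1}
\ln M^*(N,t,p)\le tC-\tfrac12\ln t+O(1).
\end{equation}
On the BEC, under the same conditions,
\begin{equation}\label{lb2}
\ln M^*_{\rm int}(N,t,p)\le tC-\tfrac{1-\epsilon}{2}\ln t+O(1).
\end{equation}
\end{theorem}
\begin{proof}
The full proof is in Appendix~\ref{applower}; here is the idea. At rates near capacity, a packet often reaches the sink with $\sqrt t$ nats more than its sender's message requires. This surplus is wasted unless the packet also encodes something that the sink does not yet know.

Before it speaks, however, the sender is statistically identical to the sink. It can know more than the sink only by luck. Suppose that its packet spends $r$ nats on information about its own reception noise. We show that, with probability $\Omega(e^{-r})$, the sink can nearly reproduce the sender's encoding from its own observations, and then the surplus is wasted. The loss is therefore at least
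\[
r+\Omega(\sqrt t\,e^{-r})-O(1)\ge\tfrac12\ln t-O(1).\qedhere
\]
\end{proof}

\begin{remark}\label{twolayer}
The two-layer model of \cite{YKG} charges $E_1$ for a transmission to the sink and $E_2$ for a broadcast to other agents. Theorem~\ref{lower} applies there if $t$ counts both kinds of symbols, since additional listeners can only help. Our schemes run there with energy at most $t(E_1+E_2)$ per agent.
\end{remark}

\section{Main Technique: Chain Code}
A chain is a sequence of packets from different agents that together follow one path of a tree code. A surplus on a later packet can then repair a deficit on an earlier one. To extend a chain, an agent must first decode all of it. We operate each chain one nat per packet below capacity, so that a listener can decode it with probability $\Omega(t^{-1/2})$.

The scheme keeps slightly more than $\sqrt t$ chains in parallel. Each agent extends a chain that it happens to have decoded, and names that chain in a header. The name costs about $\frac12\ln t$ nats. Random tree codes and their random-walk analysis are classical \cite{GalBook}, as is relaying conditioned on successful reception \cite{LTW}. The headers are protected by Gallager's method of letting many listeners each send one parity bit \cite{Gal}.

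\subsection{Sources and Relays}
A \emph{module} consists of $n$ sources and some relays, which speak once each in a fixed order. A source holds a message and sends $t-2$ symbols. A relay holds no message and sends one symbol. Each node hears all earlier nodes, and an \emph{observer} hears everyone. All nodes and the observer may share a random codebook.

Some source positions may be declared vacant in advance; they stay silent and have a known message. The \emph{error} of a module is the probability that the observer fails to output all messages, maximized over messages and sets of vacancies. A module for the BEC is \emph{safe} if, in every execution, the observer either outputs the true messages or abstains, and the symbols sent by the sources determine the messages given the codebook.

The next two lemmas are proved in Appendix~\ref{apptools}.

\begin{lemma}[Publishing]\label{publish}
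Condition on the messages, the codebook and the symbols sent so far. Let $\xi$ be either a specified earlier symbol, or a bit that a new listener computes correctly with probability at least $3/4$. For $\lambda\ge1$, a set of $O(\lambda)$ relays enables any later listener to recover $\xi$ with probability at least $1-e^{-\lambda}$. On the BEC, if the relays' estimates are always either correct or abstentions, the same holds for the listener.
\end{lemma}

\begin{lemma}[Removing the Relays]\label{pipeline}
Suppose that a module has $n$ sources, at most $n$ relays and error $\delta$. For every $N\ge10n^2t$, there is a packet scheme with the same $M$, error probability at most $N\delta$, and in- and out-degrees at most $6n$.
\end{lemma}

\subsection{In-network Computing Scheme}\label{scheme}
Fix an integer $\lambda$ with $\ln t\le\lambda\le t^{1/5}$. The module has $m=\lambda^4$ groups of $L=t^5$ sources, so $t^5\le n=mL\le t^6$. Each group maintains
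\[
K=\lceil\lambda\sqrt t/c_2\rceil
\]
initially empty chains, where $c_2$ is the constant in Lemma~\ref{persist} below. A source sends a header of length $t_h$ and a body of length $t_b=t-2-t_h$.

\emph{Headers.} A header encodes a \emph{pointer} in $\{0,\dots,K\}$ with maximal error probability at most $1/(8m)$. Fix a capacity-achieving input law $P$. By Feinstein's lemma (see \cite{PPV}), such a code exists if, for $B\sim P^{t_h}$ and $Z\sim W_B$,
\[
\Pr\big(\imath(B;Z)\le\ln(16m(K+1))\big)\le\frac1{16m}.
\]
Hoeffding's inequality allows us to take
\begin{equation}\label{header}
t_hC=\tfrac12\ln t+O\big(\sqrt{\ln t\,\ln\lambda}\big).
\end{equation}
On the BEC, we use a linear code and abstain unless only one codeword is consistent with the output. A random generator matrix with $k$ rows fails on $j$ unerased positions with probability at most $2^{k-j}$, so \eqref{header} remains valid.

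\emph{Bodies.} Set $M=\lfloor e^{t_bC-1}\rfloor$. By \eqref{header},
\begin{equation}\label{size}
\ln M\ge tC-\tfrac12\ln t-O\big(\sqrt{\ln t\,\ln\lambda}\big).
\end{equation}
For each chain, assign an independent word $b(\sigma)\sim P^{t_b}$ to every nonempty string $\sigma$ over $[M]$ of length at most $L$. On the BEC we make one change: the words of the $M$ one-letter extensions of each string are sampled uniformly without replacement.

Suppose that a chain contains $j$ bodies, and a listener has received them as $z_1,\dots,z_j$. The scores of a candidate $\sigma\in[M]^j$ are
\begin{equation}\label{score}
S_i(\sigma)=\sum_{l=i}^j\big[\imath(b(\sigma_1\cdots\sigma_l);z_l)-\ln M\big].
\end{equation}
The candidate \emph{passes} if $S_i(\sigma)\ge\sqrt t$ for all $1\le i\le j$. The listener \emph{reads} the chain if exactly one candidate passes. An empty chain is always read.

\emph{Growing the chains.} There are $L$ rounds, each with two steps. In the first step, the next source of each group uses the earlier pointers to sort its group's bodies into chains. It selects the first chain that it reads, say with decoded string $\sigma$. It sends the index of that chain as its pointer and $b(\sigma x)$ as its body, where $x$ is its message. If it cannot do this, it sends pointer $0$ and a fixed injective encoding of $x$. A vacancy counts as a known pointer $0$.

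In the second step, regard the $m$ new pointers as elements of a field of size $t^{O(1)}$ larger than $\max(K,m)$. Consider their syndrome under a Reed--Solomon code of length $m$ with $2\lambda$ checks. Every bit of this syndrome is published by Lemma~\ref{publish}. The lemma applies because a relay decodes all $m$ headers with probability at least $7/8$. Later listeners use the syndrome to correct up to $\lambda$ wrong or missing headers.

\emph{Closing the chains.} After the last round, relays publish every symbol of the last $t^2$ bodies of each chain, or of all its bodies if it is shorter. The relays find these bodies from the pointers, and their own slots are reserved in advance.

For a chain of length $j$, the observer outputs the unique string that agrees with the published bodies and has $S_i\ge\sqrt t$ for all $i\le j-t^2$. It abstains if this is impossible or if a nonvacant source has pointer $0$.

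The number of relays used is
\begin{equation}\label{relays}
O(L\lambda^2\ln t)+O(mKt^3\lambda)=O(n/\lambda),
\end{equation}
which is at most $n/2$ for large $t$.

\section{Analysis of the Error Probability}
\begin{theorem}[General Channels]\label{upper}
Suppose that $N\ge t^{14}$, $0<p<1$ and $\ln(N/p)\le t^{1/6}$. There is a packet scheme with error probability at most $p$, degrees at most $6t^6$, and
\[
\ln M\ge tC-\tfrac12\ln t-O\Big(\sqrt{\ln t\cdot\ln\ln(N/p)}\Big).
\]
\end{theorem}

\begin{theorem}[Erasure Channels]\label{erasure}
On the BEC, for every $N\ge t^{26}$, there is a packet scheme with error probability at most $1/N$, degrees $(t\ln N)^{O(1)}$, and
\[
\ln M\ge tC-\tfrac12\ln t-O\big(\sqrt{\ln t\cdot\ln\ln t}\big).
\]
\end{theorem}
Both theorems are proved in Section~\ref{analysis}. Taking $t$ to be a large constant in Theorem~\ref{erasure} gives a consequence for the problem of \cite{YKG}.

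\begin{corollary}
On the BEC, for large $N$, one bit per agent can be collected with $O(1)$ symbols per agent, error probability at most $1/N$ and polylogarithmic degrees.
\end{corollary}
This removes the factor $\log\log N$ from the broadcast energy in \cite{YKG}, at the price of a degree that is a higher power of $\log N$. Our schedule is sequential, so it does not improve the number of parallel rounds in \cite{GHM}.

\subsection{Gap Between the Upper and the Lower Bounds}
Theorems~\ref{lower} and~\ref{upper} give \eqref{main} when $p\le1/t$, $N\ge t^{14}$ and $\ln(N/p)=t^{o(1)}$. If, in addition, $N/p$ is polynomial in $t$, the two bounds differ by $O(\sqrt{\ln t\ln\ln t})$.

On the BEC with $p=1/N$, the same difference holds uniformly over $N\ge t^{26}$. In particular, one may let $N\to\infty$ first, although without overhearing no reliable communication is possible in that limit. For arbitrary oblivious schedules in this range, the optimal loss lies between $\frac{1-\epsilon}{2}\ln t-O(1)$ and $(\frac12+o(1))\ln t$.

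\subsection{An Upper Bound on the Error Probability}\label{analysis}
We have $H(P)>C$. Indeed, equality would make the input a function of the output, and then $V_a=0$ throughout the support of $P$. Call a word $b$ of length $t_b$ over this support \emph{typical} if
\[
\sum_sV_{b_s}\ge t_bV/2,\qquad P^{t_b}(b)\le e^{-t_b(C+H(P))/2}.
\]
By Hoeffding's inequality, a word drawn from $P^{t_b}$ is typical with probability $1-e^{-\Omega(t)}$.

We also use the following consequence of the Berry--Esseen theorem. If $S$ is a sum of at most $t$ independent, uniformly bounded variables and $\operatorname{Var}S=\Omega(t)$, then
\begin{equation}\label{BE}
\Pr(S-\E S\ge2\sqrt t)=\Omega(1).
\end{equation}

\begin{lemma}\label{persist}
There is a constant $c_2>0$ with the following property. Suppose that $t/2\le t_b\le t$, and that the bodies of a chain correctly encode its true string and are typical. Then the true string passes at a new listener with probability at least $c_2/\sqrt t$, whatever the length of the chain.
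\end{lemma}
\begin{proof}
The empty chain always passes. Otherwise, let $\xi_1,\dots,\xi_j$ be the summands in \eqref{score} for the true string. They are independent, with mean $t_bC-\ln M\ge1$. By Hoeffding's lemma, $\E e^{-\theta\xi_l}\le e^{-\theta+O(\theta^2t)}\le1$ for $\theta=c/t$ and a small constant $c>0$.

The maximal inequality for nonnegative supermartingales, applied to $\xi_{j-1},\xi_{j-2},\dots$, gives
\[
\Pr\Big(\sum_{l=i}^{j-1}\xi_l>-\sqrt t\ \text{ for all }i\Big)\ge1-e^{-c/\sqrt t}.
\]
Independently, $\xi_j\ge2\sqrt t$ with probability $\Omega(1)$, by \eqref{BE}. The true string passes when both events occur.
\end{proof}

\begin{lemma}\label{module}
The module of Section~\ref{scheme} has error at most $t^{13}e^{-\lambda}$. On the BEC it is safe.
\end{lemma}
\begin{proof}
See Appendix~\ref{appmodule}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take $\lambda=\lceil2\ln(N/p)\rceil$, which lies between $\ln t$ and $t^{1/5}$. Since $10n^2t\le10t^{13}\le N$, Lemma~\ref{pipeline} applies. The error probability is at most $Nt^{13}e^{-\lambda}\le p$, and \eqref{size} gives the message size.
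\end{proof}

For Theorem~\ref{erasure}, the error must be reduced without lengthening any packet. As in \cite{GHM}, we detect failed groups and have other nodes speak for them. Here the costs of successive repairs form a convergent series.

\begin{lemma}\label{amplify}
Suppose that a safe module has $n\ge t^5$ sources, at most $\rho n$ relays with $\rho\le1$, and error at most $n^{-3}$. Then there is a safe module with the same $M$, $n^2$ sources, at most $(\rho+n^{-1/2})n^2$ relays, and error at most $\exp(-n^{1/10})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appamplify}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{erasure}]
Take $\lambda=\lceil31\ln t\rceil$. This gives a safe module with $n_0\in[t^5,t^6]$ sources, at most $n_0/2$ relays, and error at most $t^{-18}\le n_0^{-3}$.

Iterate Lemma~\ref{amplify}. For $j\ge1$, the resulting module has $n_j=n_0^{2^j}$ sources and error at most $\exp(-n_j^{1/20})\le n_j^{-3}$. It has at most $n_j$ relays because $\sum_{j\ge0}n_j^{-1/2}<1/2$.

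Stop at the first $j\ge1$ with $n_j\ge(2\ln N)^{20}$. The error is then at most $N^{-2}$, and $n_j\le\max\{t^{12},(2\ln N)^{40}\}$. Hence $10n_j^2t\le N$, and Lemma~\ref{pipeline} and \eqref{size} complete the proof.
\end{proof}

\section{Conclusions}
For large networks with one short packet per agent, in the ranges stated above, overhearing replaces the square-root loss by $(\frac12+o(1))\ln t$. The two proofs give the same reason for this value. An agent must find something to encode that a typical listener knows with probability only about $t^{-1/2}$, and it must then say what it has found.

Several questions remain open. The sharp coefficient is proved only for packet schemes; for general interaction we have a logarithmic lower bound only on the BEC. Both lower bounds assume a budget for each agent, and do not cover a constraint on total energy alone. Finally, the codes are random and are not claimed to be computationally efficient, and the required powers of $t$ have not been optimized.

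\appendices
\section{Proof of Theorem~\ref{lower}}\label{applower}
We begin with two lemmas. Let $\mathcal P_t$ be the set of types of words in $\cA^t$. For a nonempty list $\cL$ of such words, with repetitions allowed, define the output law
\[
R_\cL=\frac13Q^t+\frac1{3|\mathcal P_t|}\sum_{T\in\mathcal P_t}(TW)^t+\frac1{3|\cL|}\sum_{b\in\cL}W_b .
\]

\begin{lemma}\label{list}
There is a constant $c_1>0$ such that, if $\ln|\cL|\le tC+\sqrt t$, then every $b\in\cA^t$ satisfies
\[
D(W_b\|R_\cL)\le tC+\ln3-c_1\sqrt t\,\mathbf 1\{b\in\cL\}.
\]
\end{lemma}
\begin{proof}
The first component of $R_\cL$ gives the bound $tC+\ln3$. Now let $b\in\cL$ have type $T$. The function $C-I(T,W)+\sum_aT(a)V_a$ is continuous on the simplex, and it is positive because $V>0$. It is therefore at least some constant $2c_0>0$.

If $I(T,W)\le C-c_0$, the second component gives $D(W_b\|R_\cL)\le t(C-c_0)+O(\ln t)$, which suffices. Otherwise, for $Z\sim W_b$, the centered variable $S=\imath(b;Z)-\E\,\imath(b;Z)$ has variance at least $c_0t$. The first and third components give
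\[
\ln\frac{W_b(Z)}{R_\cL(Z)}\le\ln3+tC+\min(S,\sqrt t).
\]
By \eqref{BE}, $\E\min(S,\sqrt t)=-\E(S-\sqrt t)^+\le-c_1\sqrt t$.
\end{proof}

\begin{lemma}\label{collision}
Let $B,B'\in\cA^t$ be independent and identically distributed given $U$. Let $Z$ be the channel output for $B$. If $r=I(B;Z|U)\le\ln t$, then the Hamming distance satisfies
\[
\Pr\big(d(B,B')\le2t^{1/4}\big)\ge e^{-r}/4 .
\]
\end{lemma}
\begin{proof}
Since the rows of $W$ are distinct, Pinsker's inequality gives, for every input law $T$,
\begin{align*}
I(T,W)&\ge\tfrac14\sum_{a,a'}T(a)T(a')\|W_a-W_{a'}\|_2^2\\
&\ge c\,\big(1-\max_aT(a)\big)
\end{align*}
with a constant $c>0$. Let $\hat B_s$ be the most likely value of $B_s$ given $(U,Z_{<s})$. The channel is memoryless, so
\[
r=\sum_sI(B_s;Z_s|U,Z_{<s})\ge c\,\E\,d(B,\hat B).
\]
Thus the event $F=\{d(B,\hat B)\le t^{1/4}\}$ has probability $1-\eta$, where $\eta=O(t^{-1/4}\ln t)$.

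Let $\nu$ be the law of $B$ given $U$, and let $\phi(b)$ be the $\nu$-measure of the ball of radius $2t^{1/4}$ about $b$. On the support of $\nu$, put
\[
G(b)=1+\mathbf 1\{d(b,\hat B)\le t^{1/4}\}/\phi(b).
\]
If $d(b,\hat B)\le t^{1/4}$, the ball defining $\phi(b)$ contains the ball of radius $t^{1/4}$ about $\hat B$. Hence $\sum_b\nu(b)G(b)\le2$ for every $(U,Z)$. The variational inequality for relative entropy now gives
\[
\E[\mathbf 1_F\ln(1/\phi(B))]\le\E\ln G(B)\le r+\ln2 .
\]
By Jensen's inequality conditioned on $F$,
\[
\E\phi(B)\ge(1-\eta)\exp\Big(-\frac{r+\ln2}{1-\eta}\Big)\ge\frac{e^{-r}}4,
\]
because $\eta\ln t\to0$. The left side is the required probability.
\end{proof}

For both parts of the theorem, we may assume that the graph is complete, the scheme is deterministic and each agent sends exactly $t$ symbols. Let $\bB$ be the sequence of all symbols sent, and let $\bZ$ be the sink's outputs. Fano's inequality gives
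\[
(1-p)N\ln M\le I(\bx;\bZ)+\ln2\le NtC+\ln2 .
\]
Since $p\le1/t$, we obtain $\ln M\le tC+O(1)$ and
\begin{equation}\label{fano}
N\ln M\le I(\bx;\bZ)+O(N).
\end{equation}
We will also use that, for constants $\kappa,c>0$,
\begin{equation}\label{opt}
\min_{r\ge0}\big(\kappa r+c\sqrt t\,e^{-r}\big)\ge\tfrac\kappa2\ln t-O(1).
\end{equation}

\emph{Proof of \eqref{lb1}.} Consider an agent $v_u$ that sends one packet $B$, which the sink receives as $Z$. Let $U$ consist of $\bx$ and all symbols sent before this packet. Let $Y$ and $Y'$ be the earlier outputs at the sink and at $v_u$, respectively. Neither node has spoken, so $Y$ and $Y'$ are independent and identically distributed given $U$.

Write $B=f(x_u,Y')$, and put $B'=f(x_u,Y)$ and $r=I(B;Z|U)$. The output $Z$ depends on $(U,Y)$ only through $B$, and $Y$ is independent of $(B,Z)$ given $U$. Therefore
\begin{equation}\label{split}
I(\bx;Z|Y)\le I(U;Z|Y)=I(B;Z|Y)-r .
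\end{equation}
If $r>\ln t$, this is at most $tC-\ln t$.

Otherwise, let $\cL(Y)$ contain all words within distance $2t^{1/4}$ of $f(x,Y)$ for some $x\in[M]$. Then
\[
\ln|\cL(Y)|\le\ln M+O(t^{1/4}\ln t)\le tC+\sqrt t .
\]
Lemma~\ref{collision} gives $\Pr(B\in\cL(Y))\ge e^{-r}/4$. Hence, by Lemma~\ref{list},
\begin{align*}
I(B;Z|Y)&\le\E\,D(W_B\|R_{\cL(Y)})\\
&\le tC+\ln3-c_1\sqrt t\,e^{-r}/4 .
\end{align*}
By \eqref{opt} and \eqref{split}, in both cases $I(\bx;Z|Y)\le tC-\frac12\ln t+O(1)$.

Now expand $I(\bx;\bZ)$ in time order. At least $N(1-1/t)$ packets obey this bound, and every remaining symbol contributes at most $C$. Together with \eqref{fano}, this proves \eqref{lb1}.

\emph{Proof of \eqref{lb2}.} A subscript $u$ will denote the slots of $v_u$, and $-u$ all other slots. Let $f_u(x,y)$ be the word sent by $v_u$ when it has message $x$ and receives $y$. Each of its letters depends only on earlier entries of $y$. For a full transcript $\mathbf b$, let
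\[
q_u(x,\mathbf b)=\Pr_{Y\sim W_{\mathbf b_{-u}}}\big(f_u(x,Y)=\mathbf b_u\big).
\]
Summing the joint law over the agents' independent receptions gives the usual product formula for transcripts,
\[
\Pr(\bB=\mathbf b\,|\,\bx)=\prod_uq_u(x_u,\mathbf b).
\]
Put $r=H(\bB|\bx)/N$, and let $\cL_u$ be the list of the $M$ words $f_u(x,\bZ_{-u})$. The sink never speaks, so $\bZ\sim W_{\bB}$ given $(\bx,\bB)$. Jensen's inequality then yields
\begin{equation}\label{jensen}
\frac1N\sum_u\Pr(\bB_u\in\cL_u)\ge\frac1N\sum_u\E\,q_u(x_u,\bB)\ge e^{-r}.
\end{equation}

We claim that $\prod_uR_{\cL_u}(\mathbf z_u)$, with each $\cL_u$ computed from $\mathbf z_{-u}$, is a probability law for $\mathbf z$. Each $R_{\cL_u}$ is a mixture, with fixed weights, of product laws whose factor at slot $s$ depends only on outputs before $s$. Its conditional law for slot $s$, given the earlier slots of $v_u$, thus depends only on $\mathbf z_{<s}$. Multiplying these conditional laws in time order proves the claim.

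Lemma~\ref{list} and \eqref{jensen} now give
\begin{align*}
I(\bB;\bZ)&\le\sum_u\E\,D(W_{\bB_u}\|R_{\cL_u})\\
&\le N\big(tC+\ln3-c_1\sqrt t\,e^{-r}\big).
\end{align*}
On the BEC, writing $B_s$ for the symbol in slot $s$,
\begin{align*}
I(\bB;\bZ|\bx)&=(1-\epsilon)\sum_sH(B_s|\bx,\bZ_{<s})\\
&\ge(1-\epsilon)\sum_sH(B_s|\bx,\bB_{<s})=(1-\epsilon)Nr .
\end{align*}
Since $I(\bx;\bZ)=I(\bB;\bZ)-I(\bB;\bZ|\bx)$, inequalities \eqref{fano} and \eqref{opt} prove \eqref{lb2}. \hfill$\square$

\section{Proofs of Lemmas~\ref{publish} and~\ref{pipeline}}\label{apptools}
\begin{proof}[Proof of Lemma~\ref{publish}]
Choose inputs $a_0,a_1$ and an output $z^*$ with $W(z^*|a_1)>W(z^*|a_0)$. Suppose that each relay applies the same binary test to its observations and sends $a_0$ or $a_1$ accordingly. The listener's outputs are then independent and identically distributed. The probability of $z^*$ is a fixed increasing affine function of the probability that the test gives $1$. By Hoeffding's inequality, $O(\lambda)$ relays let the listener estimate the latter to any fixed accuracy, with the required confidence.

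If $\xi$ is a bit, the test is the relay's estimate of $\xi$. If $\xi$ is an earlier symbol, use one set of relays for each output $z$, testing whether that symbol was received as $z$. This estimates the row $W_\xi$, which identifies $\xi$.

On the BEC, use two sets of relays instead. A relay in set $\beta\in\{0,1\}$ sends $1$ if its estimate is $\beta$, and sends $0$ otherwise. The listener outputs $\beta$ if it receives a $1$ from set $\beta$, and abstains if it receives no $1$. If the relays never err, neither does the listener. Each relay in set $\xi$ independently delivers a $1$ with probability bounded below by a positive constant, so $O(\lambda)$ relays suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pipeline}]
Let the module have $q\le2n$ nodes. Take $J=\lceil N/n\rceil$ independent copies, with $Jn-N$ vacancies in the last copy. Identify the agents with the nonvacant sources. Schedule node $i$ of copy $\alpha$ in stage $\alpha+i$. This preserves the order within each copy, and the nodes of any one stage belong to different copies.

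Each stage $\tau$ with $q<\tau\le J$ contains $n$ nonvacant sources and at most $n$ relays. Assign its relays to distinct sources of that stage. Each of these sources appends the relay's symbol to its packet.

The other stages contain at most $2qn\le4n^2$ relays, all from copies $\alpha<q$ or $\alpha>J-q$. Assign them to distinct agents from stages $2q<\tau\le J-q$. There are at least $N-6n^2\ge4n^2$ such agents, and none of them has a role in those copies. Each sends the additional symbol at its scheduled stage. These are the only exceptional agents, and $4n^2\le N/t$.

Every agent now sends at most $t$ symbols and has at most three roles, all in different copies. Each role uses only receptions from its own copy, so every copy has exactly the law of the module. The sink acts as the observer of all copies. The degree bound follows, and a union bound gives error probability at most $J\delta\le N\delta$. Finally, fix the codebooks by averaging.
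\end{proof}

\section{Proof of Lemma~\ref{module}}\label{appmodule}
Fix the messages and vacancies. Define an \emph{ideal execution} in which the sources, the closing relays and the observer are told the true earlier pointers. Each source extends the first chain whose true string passes at that source, and uses pointer $0$ if there is none. We bound five bad events in this execution.

\emph{1) Some node or the observer would misdecode a pointer vector or a published value.} A given listener misses a given published value with probability at most $e^{-\lambda}$. It fails on more than $\lambda$ headers of a given round with probability at most $\binom m\lambda(8m)^{-\lambda}\le8^{-\lambda}$. By \eqref{relays}, there are $O(t^6)$ listeners and $O(t^6)$ published values and rounds. This event has probability $O(t^{12}e^{-\lambda})$.

\emph{2) Some body added to a chain is not typical.} The ideal execution examines only words on the true paths. A newly added word has not been examined before, nor have its siblings, so it has law $P^{t_b}$. This event has probability at most $ne^{-\Omega(t)}$.

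\emph{3) Some source finds no chain, although all earlier bodies on the chains are typical.} Condition on the codebook and the symbols sent before this source. Its receptions are fresh, and different chains use disjoint receptions. By Lemma~\ref{persist}, it fails with probability at most $(1-c_2/\sqrt t)^K\le e^{-\lambda}$. This event has probability at most $ne^{-\lambda}$.

\emph{4) At some source or at the observer, a false string $\sigma$ that first differs from the truth at position $i$ has $S_i(\sigma)\ge\sqrt t$.} Condition on all symbols sent and received. The words of $\sigma$ at positions $i,\dots,j$ are still independent with law $P^{t_b}$. Since $PW=Q$, we have $\E_{b\sim P^{t_b}}e^{\imath(b;z)}=1$ for every $z$. Hence
\[
\E e^{S_i(\sigma)}\le M^{-(j-i+1)} .
\]
On the BEC, the word at position $i$ is conditioned to differ from its true sibling. That sibling maximizes $\imath(\cdot\,;z_i)$, so the inequality still holds. There are at most $M^{j-i+1}$ such strings. By Markov's inequality, this event has probability at most $(n+1)KLe^{-\sqrt t}$.

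\emph{5) At the observer, a true string has $S_i<\sqrt t$ for some $i\le j-t^2$; or a typical true word equals one of its siblings.} In the first case, put $k=j-i+1>t^2$. The score has mean at least $k$ and is a sum of at most $kt$ independent bounded terms. Hoeffding's inequality bounds the probability by $e^{-\Omega(k/t)}=e^{-\Omega(t)}$. In the second case, the probability for a given true word $b$ is at most $MP^{t_b}(b)=e^{-\Omega(t)}$. This event has probability at most $ne^{-\Omega(t)}$.

The five bounds sum to at most $t^{13}e^{-\lambda}$. Couple the real and ideal executions by using the same codebook and noise. If no bad event occurs, induction over the speakers shows that they coincide. The true strings then meet the observer's conditions. A false string that first differs at $i\le j-t^2$ is excluded by event 4. One that first differs later disagrees with a published body, by events 2 and 5. This proves the error bound.

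It remains to check safety on the BEC. Header decoding and erasure correction never return a wrong value. We use the second construction in Lemma~\ref{publish}, and a relay abstains whenever it lacks a header or pointer that it needs. Thus no node ever obtains a wrong pointer or published value.

Suppose inductively that the earlier bodies of a chain encode its true string. A candidate inconsistent with the listener's outputs has $S_1=-\infty$. All consistent candidates, including the true one, have the same scores. A unique passing candidate is therefore the true string, and the new body is encoded correctly. Likewise, if any string meets the observer's conditions, then the true string does, so the observer never errs. Finally, the sent headers determine the pointers. The sent bodies then determine the messages, since siblings have distinct words and pointer $0$ uses an injective encoding. \hfill$\square$

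\section{Proof of Lemma~\ref{amplify}}\label{appamplify}
Put $\ell=\lceil n^{1/8}\rceil$ and $\delta=n^{-3}$. Run $n$ independent copies of the given module, followed by three steps. All publishing uses the erasure construction of Lemma~\ref{publish} with parameter $\ell$.
\begin{enumerate}
\item For each copy, $\ell$ new relays act as observers, and each sends a bit saying whether it abstained. Publish these bits. A copy is \emph{flagged} if any of its $\ell$ relays abstained.
\item Publish all source symbols of the first $\ell$ flagged copies.
\item Represent the message vector of each unflagged copy by an element of the field of size $2^{nt}$, and represent each flagged copy by zero. Publish every bit of the syndrome of this vector under a Reed--Solomon code of length $n$ with $\ell$ checks.
\end{enumerate}
A relay in step 2 or 3 abstains unless it has obtained all flags and all data that it needs. The additional relays number $O(\ell^2nt)=O(n^{29/20})$, which is at most $n^{3/2}$.

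The observer recovers the flagged copies from their source symbols. It decodes the unflagged copies directly, and fills in up to $\ell$ missing ones from the syndrome. It abstains if any of this is impossible. The new module is therefore safe.

To bound the error, let $p_i$ be the probability that a new observer abstains on copy $i$, given that copy's codebook and sent symbols. Then $\E p_i\le\delta$. The copies are flagged independently, each with probability at most $\ell\delta$. More than $\ell$ are flagged with probability at most $(n\ell\delta)^\ell\le e^{-\ell}$.

Let $\Sigma$ be the sum of $p_i$ over the unflagged copies. Since $(e^{\ell y}-1)(1-y)^\ell\le1-e^{-\ell y}\le\ell y$ for $y\in[0,1]$,
\begin{align*}
\E e^{\ell\Sigma}&=\prod_i\Big(1+\E\big[(e^{\ell p_i}-1)(1-p_i)^\ell\big]\Big)\\
&\le(1+\ell\delta)^n\le e .
\end{align*}
Thus $\Pr(\Sigma>1/4)\le e^{1-\ell/4}$.

Some later relay or the observer misses a flag with probability at most $n^{O(1)}e^{-\ell}$. At this cost, we may analyze the execution in which they are all told the flags. Condition on codebooks, sent symbols of the copies and flags for which $\Sigma\le1/4$ and at most $\ell$ copies are flagged.

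A new relay decodes all unflagged copies with probability at least $3/4$, so Lemma~\ref{publish} applies in step 3. The observer abstains on more than $\ell$ unflagged copies with probability at most $\Sigma^\ell\le4^{-\ell}$. It misses some published value with probability at most $n^{O(1)}e^{-\ell}$. The total error is at most $n^{O(1)}e^{-\ell/4}\le\exp(-n^{1/10})$. \hfill$\square$

\end{document}
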